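\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tW}{\widetilde W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[UOT and UDC without log-concavity]{Globally Lipschitz Solutions of Unbalanced Optimal Transport and Density Control without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study unbalanced optimal transport (UOT) and unbalanced density control (UDC) with Kullback--Leibler penalties, for non-Gaussian references $e^{-V}$ and $e^{-W}$. We prove that if $\nabla^2V\preceq P$ and $\nabla^2W\succeq Q$, then the Jacobian of the optimal map is bounded by the solution of the Riccati equation of the Gaussian problem with precision matrices $P$ and $Q$. The matrix $Q$ may be \emph{negative definite}, so the references may be multimodal or heavy-tailed. For controllable systems the bound is exact, and no uniform Lipschitz bound exists when the Riccati equation has no admissible solution. We deduce a sharp small-gain theorem that needs no controllability. If both Hessians are bounded by $L$, the penalty weight is $\gamma$ and the Gramian is $G$, then $\gamma L\|G\|<2$ guarantees a deterministic optimal feedback with an explicit, dimension-free Lipschitz constant, and the number $2$ cannot be improved. Beyond the threshold, we show that for \emph{every} finite $\gamma$ the UOT map obeys a uniform $W^{1,p}$ estimate with an explicit exponent $p>1$. The gain $p-1$ is asymptotically optimal and vanishes in the balanced limit.
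\end{abstract}

\maketitle

\section{Introduction}

Optimal transport (OT) between two probability densities $e^{-V}$ and $e^{-W}$ on $\Rd$, with quadratic cost, is realized by the gradient of a convex function \cite{Brenier}. When a linear system carries out the transport, this map determines the minimum-energy control \cite{CGP}, and its Jacobian determines the feedback gain. The basic global estimate of the Jacobian is Caffarelli's contraction theorem \cite{Caffarelli}: if $\nabla^2V\preceq\Lambda I$ and $\nabla^2W\succeq\lambda I$ with $\lambda>0$, then the map is $\sqrt{\Lambda/\lambda}$-Lipschitz in every dimension.

The condition $\lambda>0$ cannot simply be dropped. A Lipschitz image of a Gaussian has light tails, and splitting a Gaussian between two distant modes requires a very large gain. Accordingly, the known extensions keep a global structural hypothesis. They treat, for instance, matrix curvature bounds \cite{GS}, compactly supported or Lipschitz perturbations of strongly log-concave measures \cite{CFJ,Gwozdz}, and special families with polynomial tails \cite{AF}.

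\subsection{Motivations}
Unbalanced optimal transport replaces the marginal constraints by Kullback--Leibler (KL) penalties \cite{LMS,CPSV}. Nakashima, Ganguly and Kashima \cite{NGK} introduced its counterpart for discrete-time linear systems, called unbalanced density control. For Gaussian references they reduced both problems to finite-dimensional programs, and they gave a condition under which a deterministic affine feedback is optimal. Closed forms for static Gaussian UOT appear in \cite{Janati,YZ}, and \cite{YZ} expresses the optimal map through a Riccati equation.

The reduction in \cite{NGK} works by matching moments, and it needs Gaussian references. Yet soft endpoint conditions are most useful when a reference has outliers or several modes. For general references, Gallou\"et, Ghezzi and Vialard \cite{GGV} showed that UOT inherits the smoothness of balanced OT, for example on bounded convex domains. This does not tell us whether relaxing the constraints gains anything. We therefore ask:
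\begin{quote}
\emph{Do KL penalties make the optimal control regular in situations where hard constraints do not, and if so, by exactly how much?}
\end{quote}

\subsection{Natural questions}
The question splits into four parts.
\begin{enumerate}[label=(\textsf{Q}-\alph*),leftmargin=*]
\item\label{q1} Does the Gaussian solution bound the solutions for non-Gaussian references, including references that are not log-concave?
\item\label{q2} How much negative curvature can a given penalty absorb?
\item\label{q3} Is the optimal UDC policy still a deterministic feedback of bounded gain, even for an uncontrollable system?
\item\label{q4} Does any uniform regularity remain when the curvature is too negative for a Lipschitz bound?
\end{enumerate}
We answer \ref{q1}--\ref{q3} with sharp results. We answer \ref{q4} positively, with an exponent that is sharp to first order.

\subsection{Contributions}
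\begin{enumerate}[leftmargin=*]
\item \textbf{A Riccati comparison principle.} Supersolutions and subsolutions of the Gaussian Riccati equation bound the Hessian of the optimal potential everywhere (Theorem~\ref{thm:comp}). For UOT with penalty weight $\gamma$, the conditions $\nabla^2V\preceq\Lambda I$ and $\nabla^2W\succeq\lambda I$ give an optimal map $S$ with
\begin{equation}\label{eq:scalar}
\operatorname{Lip}(S)\le\sqrt{\frac{2+\gamma\Lambda}{2+\gamma\lambda}}\qquad\text{whenever }\lambda>-\frac2\gamma .
\end{equation}
Caffarelli's constant is the limit as $\gamma\to\infty$. For example, take a standard Gaussian source and a product of $d$ Cauchy laws as target, so that $\Lambda=1$ and $\lambda=-1/4$. No Lipschitz map transports one onto the other, but the UOT map is Lipschitz, uniformly in $d$, for every $\gamma<8$.

\item \textbf{The exact threshold.} For controllable systems, a uniform Lipschitz bound holds over a curvature class if and only if the Riccati equation has an admissible solution. The least solution is then the best bound (Theorem~\ref{thm:threshold}).

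\item \textbf{A small-gain theorem for UDC.} At each time the optimal feedback gain lies between two Riccati gains (Theorem~\ref{thm:feedback}). This yields the sharp criterion $\gamma L\|G\|<2$ (Corollary~\ref{cor:gain}).

\item \textbf{Regularity for every penalty weight.} Beyond the threshold, the Jacobian of $S$ is bounded in $L^p$ of the normalized optimal marginal, uniformly over references with bounded Hessians, for all
\[
p<1+s,\qquad s=\frac{4}{(2+\gamma\Lambda)\,|2+\gamma\lambda|}
\]
(Theorem~\ref{thm:sobolev}). If $s<1$, the estimate fails for $p>1/(1-s)$ (Proposition~\ref{prop:sharp}). The exponent is dimension-free, but the constant in this estimate is not.
\end{enumerate}

The proofs use several known ideas. Propagating curvature bounds through entropic regularization is due, in the balanced case, to Fathi, Gozlan and Prod'homme \cite{FGP}; see also \cite{CP,GS}. The contractivity of the unbalanced Sinkhorn iteration is from \cite{CPSV}. Hessian bounds for the related Jordan--Kinderlehrer--Otto step on the torus appear in \cite{Lee}. Theorem~\ref{thm:sobolev} uses Pogorelov's computation \cite[Ch.~17]{GT} with a weight adapted to the KL penalty. For global Sobolev estimates with strongly log-concave targets, see \cite{Kolesnikov}.

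\smallskip
\noindent\textbf{Organization:} We state the problems in \S\ref{sec:form}. The comparison principle and the threshold are proved in \S\ref{sec:uot} and applied to UDC in \S\ref{sec:udc}. The regime beyond the threshold is the subject of \S\ref{sec:beyond}.

\section{Problem formulation}\label{sec:form}

\subsubsection*{Notation}
We write $|\rho|$ for the mass of a finite measure and $\|\cdot\|_1$ for the total variation norm. An absolutely continuous measure and its density share one symbol. We set $\KL{\rho}{\omega}=\int(\sigma\log\sigma-\sigma+1)\dd\omega$ if $\rho=\sigma\omega$, and $+\infty$ otherwise. For a symmetric matrix $M$, the inequality $\nabla^2F\preceq M$ means that $F(x)-\frac12x^\top Mx$ is concave, and similarly for $\succeq$. The operator norm is $\|\cdot\|$ and the Legendre transform of $\varphi$ is $\varphi^*$. We often use the following fact \cite[Theorem 10.8]{Rockafellar}: finite concave functions that converge almost everywhere on an open convex set to a finite limit converge locally uniformly to a concave function.

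\subsubsection*{Reference measures}
The references are finite measures $\alpha=e^{-V}$ and $\beta=e^{-W}$, where $V,W:\Rd\to\R$ are continuous. No moments are assumed. The penalty weights are $\gamma_1,\gamma_2>0$, and we put
\[
\kappa_i=2/\gamma_i,\qquad \delta=\kappa_1-\kappa_2,\qquad \tV=V+\tfrac{\kappa_1}2|\cdot|^2,\qquad \tW=W+\tfrac{\kappa_2}2|\cdot|^2 .
\]
When the weights are equal we write $\gamma$ and $\kappa$.

\subsection{UOT problem}
Given $G\succeq0$, let $c_G(x,y)=(y-x)^\top G^\dagger(y-x)$ if $y-x\in\operatorname{ran}G$, and $c_G(x,y)=+\infty$ otherwise. A \emph{plan} is a finite nonnegative measure $\pi$ on $\Rd\times\Rd$. Its marginals are $\pi_1$ and $\pi_2$.

\begin{problem}[UOT problem]\label{prob:uot}
Minimize over all plans
\[
J(\pi)=\int c_G\dd\pi+\gamma_1\KL{\pi_1}{\alpha}+\gamma_2\KL{\pi_2}{\beta}.
\]
\end{problem}

Standard UOT is the case $G=I$. Every $G\succ0$ reduces to it by the substitution $x=G^{1/2}\hat x$, $y=G^{1/2}\hat y$, which replaces each Hessian bound $X$ by $G^{1/2}XG^{1/2}$. The \emph{potentials} of a minimizer $\pi^*$ are
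\begin{equation}\label{eq:pot}
f=\frac1{\kappa_1}\log\frac{\mathrm d\pi_1^*}{\mathrm d\alpha},\qquad g=-\frac1{\kappa_2}\log\frac{\mathrm d\pi_2^*}{\mathrm d\beta}.
\end{equation}

\subsection{Dynamical formulation}
Consider $x_{t+1}=Ax_t+Bu_t$ for $t=1,\dots,T-1$, with $A$ nonsingular as in \cite{NGK}. In the coordinates $z_t=A^{T-t}x_t$ the system reads
\[
z_{t+1}=z_t+B_tu_t,\qquad B_t=A^{T-1-t}B .
\]
Its Gramians are $G_t=\sum_{j<t}B_jB_j^\top$ and $G=G_T$. We express the initial reference in the coordinate $z_1$, which does not change the KL divergence.

\begin{problem}[UDC problem]\label{prob:udc}
Choose a finite measure $\rho_1$ for $z_1$ and a possibly randomized state feedback to minimize
\[
\mathbb E\sum_{t=1}^{T-1}|u_t|^2+\gamma_1\KL{\rho_1}{\alpha}+\gamma_2\KL{\rho_T}{\beta}.
\]
Here $\mathbb E$ is integration against the induced path measure, and $\rho_T$ is the measure of $z_T=x_T$.
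\end{problem}

Every trajectory satisfies $\sum_t|u_t|^2\ge c_G(z_1,z_T)$. Hence the value of Problem~\ref{prob:udc} is at least $\min J$.

\section{Global regularity for UOT}\label{sec:uot}

We first collect the variational facts that we need. They are essentially contained in \cite{LMS}, and we prove them in the form used below.

\begin{proposition}[Existence and optimality conditions]\label{prop:basic}
Problem~\ref{prob:uot} has a minimizer $\pi^*$, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every plan satisfies $\sum_i\gamma_i\|\pi_i-\pi_i^*\|_1^2\le4(|\pi|+|\pi^*|)(J(\pi)-J(\pi^*))$. In particular, all minimizers have the same potentials.
\item The potentials are finite almost everywhere, and $\int(c_G+2f-2g)\dd\pi^*=0$.
\item If $G=I$, there is a convex $\varphi:\Rd\to\R$ with $f=\varphi-\frac12|\cdot|^2$ and $g=\frac12|\cdot|^2-\varphi^*$ almost everywhere. The plan $\pi^*$ is induced by $S=\nabla\varphi$, and its marginals are
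\begin{equation}\label{eq:munu}
\mu=e^{\kappa_1\varphi-\tV},\qquad\nu=e^{\kappa_2\varphi^*-\tW}.
\end{equation}
\end{enumerate}
For $G\succ0$, all of this remains true when $\beta$ is restricted to an open ball, with $g$ and $\nu$ restricted to that ball.
\end{proposition}

\begin{proof}
Bounds on the KL terms give tightness and bounded mass, and $J$ is lower semicontinuous for narrow convergence. Hence a minimizer exists.

The function $F(\sigma)=\sigma\log\sigma-\sigma+1$ has $F''=1/\sigma$, so
\[
F(\sigma)+F(\sigma')-2F\Bigl(\frac{\sigma+\sigma'}2\Bigr)\ge\frac{(\sigma-\sigma')^2}{4(\sigma+\sigma')}.
\]
Together with $J(\frac{\pi+\pi^*}2)\ge J(\pi^*)$ and the Cauchy--Schwarz inequality, this gives (a).

Differentiating $J(t\pi^*)$ at $t=1$ gives the identity in (b). Next, let $\omega$ be a plan whose marginals have bounded densities with respect to $\alpha$ and $\beta$, carried by a set on which $c_G$, $f$ and $-g$ are bounded above. By monotone convergence,
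\begin{equation}\label{eq:var}
0\le\frac{\mathrm d}{\mathrm dt}\Big|_{t=0^+}J(\pi^*+t\omega)=\int(c_G+2f-2g)\dd\omega .
\end{equation}
Taking $\omega$ on the diagonal, or taking products of restrictions of $\alpha$ and $\beta$ when $G\succ0$, shows that $f$ and $g$ are finite almost everywhere.

Now let $G=I$, $\varphi_0=\frac12|\cdot|^2+f$ and $\psi_0=\frac12|\cdot|^2-g$. Product measures in \eqref{eq:var} give $\varphi_0(x)+\psi_0(y)\ge x\cdot y$ for almost every pair. The inequality therefore holds on $X_1\times X_2$, where $X_1$ and $X_2$ are the full-measure sets of approximate continuity of $\varphi_0$ and $\psi_0$. By (b), equality holds $\pi^*$-almost everywhere. Put $\varphi(x)=\sup_{y\in X_2}(x\cdot y-\psi_0(y))$. Then $\varphi\le\varphi_0$ on $X_1$, so $\varphi$ is finite everywhere, and $\varphi^*\le\psi_0$ on $X_2$. Fenchel's inequality forces $\varphi(x)=\varphi_0(x)$, $\varphi^*(y)=\psi_0(y)$ and $y\in\partial\varphi(x)$ for $\pi^*$-almost every $(x,y)$. The marginals of $\pi^*$ are equivalent to $\alpha$ and $\beta$, so (c) follows.
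\end{proof}

\begin{proposition}[Optimality certificate]\label{prop:cert}
Let $f,g$ have at most quadratic growth. Let $\pi^\circ$ be a plan with finite second moments and marginals $e^{\kappa_1f}\alpha$ and $e^{-\kappa_2g}\beta$. Put $\Gamma=c_G+2f-2g$, and assume one of the following:
\begin{itemize}[leftmargin=*]
\item $\eps=0$, and $\Gamma\ge0$ with equality $\pi^\circ$-almost everywhere;
\item $\eps>0$, $G\succ0$, and $\pi^\circ=e^{-\Gamma/(2\eps)}\alpha\otimes\beta$.
\end{itemize}
Then $\pi^\circ$ minimizes $J+2\eps\KL{\cdot}{\alpha\otimes\beta}$ among plans with finite second moments.
\end{proposition}

\begin{proof}
Apply the tangent inequality $\KL{\rho}{\omega}\ge\KL{e^h\omega}{\omega}+\int h\dd(\rho-e^h\omega)$ to each KL term. With the transport cost, the linear terms add up to $\int\Gamma\dd(\pi-\pi^\circ)\ge0$ in the first case and to $0$ in the second.
\end{proof}

The moment restriction is harmless if $\alpha$ and $\beta$ have Gaussian tails, or if $G\succ0$ and $\beta$ has bounded support. In both situations $J(\pi)<\infty$ implies finite second moments.

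\subsection{Comparison with the Gaussian problem}
Call a symmetric matrix $M$ \emph{admissible} if $I+G^{1/2}MG^{1/2}\succ0$. Equivalently, all eigenvalues of $I+GM$ are positive. For admissible $M$ define the symmetric matrices $\Psi(M)=M(I+GM)^{-1}$ and
\begin{equation}\label{eq:ric}
\begin{aligned}
\Ric_Q(M)&=(I+MG)Q(I+GM)+\kappa_2MGM+(\kappa_1+\kappa_2)M\\
&=(I+MG)\bigl(Q+\kappa_2\Psi(M)\bigr)(I+GM)+\kappa_1M .
\end{aligned}
\end{equation}
For $G=I$ and $P,Q\succ0$, the equation $\Ric_Q(M)=P$ is the Riccati equation of \cite{YZ} for the optimal slope $I+M$ between Gaussians with precision matrices $P$ and $Q$.

\begin{proposition}[Curvature under Gaussian smoothing]\label{prop:smooth}
Let $G=I$, let $M$ be admissible, and let $N=\Psi(M)$ and $\eps>0$. Assume that the integrals below are finite.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\nabla^2h\preceq N$ on an open convex set $\Omega$, then $x\mapsto\eps\log\int_\Omega e^{(h(y)-|x-y|^2/2)/\eps}\dd y$ has Hessian $\preceq M$.
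\item If $\nabla^2h\preceq M$ on $\Rd$, then $y\mapsto-\eps\log\int e^{-(h(x)+|x-y|^2/2)/\eps}\dd x$ has Hessian $\preceq N$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $K=I+M$ we have $N=I-K^{-1}$ and
\[
\tfrac12\bigl(x^\top Mx+|x-y|^2-y^\top Ny\bigr)=\tfrac12(x-K^{-1}y)^\top K(x-K^{-1}y)=:q(x,y).
\]
In (a), subtract $\frac12x^\top Mx$ from the function. The exponent becomes $(h-\frac12y^\top Ny-q)/\eps$, which is jointly concave. The claim follows because marginals of log-concave functions are log-concave \cite{Prekopa}. In (b), subtract $\frac12y^\top Ny$. The exponent becomes $-(h-\frac12x^\top Mx+q)/\eps$. After the substitution $x=K^{-1}y+\xi$ it is convex in $y$ for each $\xi$, so the integral is log-convex by H\"older's inequality.
\end{proof}

We can now prove the central result. It makes no assumption on the sign of $Q$ or on the rank of $G$.

\begin{theorem}[Riccati comparison]\label{thm:comp}
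Let $M$ be admissible, and suppose that
\begin{equation}\label{eq:hyp}
\nabla^2V\preceq P,\qquad\nabla^2W\succeq Q,\qquad\Ric_Q(M)\succeq P .
\end{equation}
Then the potentials \eqref{eq:pot} have continuous versions, which satisfy
\begin{equation}\label{eq:concl}
\nabla^2f\preceq M,\qquad\nabla^2g\preceq\Psi(M).
\end{equation}
The same holds with all the inequalities in \eqref{eq:hyp} and \eqref{eq:concl} reversed. In either case Problem~\ref{prob:uot} has a unique minimizer, and it is induced by the map $S(x)=x+G\nabla f(x)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a nondegenerate case.} We first prove \eqref{eq:concl} when $G\succ0$, $\Ric_Q(M)\succ P$, and $\beta$ is restricted to a ball $\Omega$. We may take $G=I$. Put $K=I+M$ and $N=\Psi(M)$. For $\eps>0$ define
\begin{align*}
(\mathcal Fh)(x)&=\frac{\eps}{1+\eps\kappa_1}\log\int_\Omega e^{(h(y)-|x-y|^2/2)/\eps}\dd\beta(y),\\
(\mathcal Gh)(y)&=\frac{-\eps}{1+\eps\kappa_2}\log\int e^{-(h(x)+|x-y|^2/2)/\eps}\dd\alpha(x).
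\end{align*}
If $h\in C(\overline\Omega)$, then uniformly in $y\in\overline\Omega$,
\begin{equation}\label{eq:growth}
\mathcal Fh(x)+\tfrac12|x-y|^2=\frac{\eps\kappa_1}{2(1+\eps\kappa_1)}|x|^2+O(1+|x|).
\end{equation}
Since $\alpha$ is finite, $\mathcal{GF}$ maps $C(\overline\Omega)$ to itself. It contracts the supremum norm by the factor $(1+\eps\kappa_1)^{-1}(1+\eps\kappa_2)^{-1}$.

We claim that for small $\eps$ it preserves the closed set $\{h:\nabla^2h\preceq N\}$. The derivative of $\Psi$ at $M$ is $X\mapsto K^{-1}XK^{-1}$. Proposition~\ref{prop:smooth}(a), applied to $h-\eps W$, therefore gives
\[
\nabla^2\mathcal Fh\preceq M_\eps:=\frac{\Psi^{-1}(N-\eps Q)}{1+\eps\kappa_1}=M-\eps(KQK+\kappa_1M)+O(\eps^2).
\]
Part (b), applied to $\mathcal Fh+\eps V$, then gives
\[
\nabla^2\mathcal{GF}h\preceq\frac{\Psi(M_\eps+\eps P)}{1+\eps\kappa_2}=N-\eps K^{-1}\bigl(\Ric_Q(M)-P\bigr)K^{-1}+O(\eps^2)\preceq N .
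\]
This proves the claim. Thus the fixed point $g_\eps$ of $\mathcal{GF}$ and the function $f_\eps=\mathcal Fg_\eps$ satisfy $\nabla^2g_\eps\preceq N$ and $\nabla^2f_\eps\preceq M_\eps$.

The plan $\pi^\eps=e^{(g_\eps-f_\eps-c_I/2)/\eps}\alpha\otimes\beta$ has marginals $e^{\kappa_1f_\eps}\alpha$ and $e^{-\kappa_2g_\eps}\beta$, and it has finite second moments by \eqref{eq:growth}. By Proposition~\ref{prop:cert},
\[
\limsup_{\eps\to0}J(\pi^\eps)\le J(\pi)\qquad\text{whenever }\KL{\pi}{\alpha\otimes\beta}<\infty .
\]
Partition $\Omega$ into finitely many cells $C_j$ of positive measure and small diameter, and take
\[
\pi=\sum_j\pi^*(\cdot\times C_j)\otimes\frac{\pi_2^*|_{C_j}}{\pi_2^*(C_j)} .
\]
This plan has the marginals of $\pi^*$. Its density with respect to $\pi_1^*\otimes\pi_2^*$ is bounded, so $\KL{\pi}{\alpha\otimes\beta}<\infty$. Its transport cost tends to that of $\pi^*$ as the cells shrink. Hence $J(\pi^\eps)\to\min J$. By Proposition~\ref{prop:basic}(a), $f_\eps\to f$ and $g_\eps\to g$ almost everywhere along a subsequence. The limits are finite, so \eqref{eq:concl} follows.

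\emph{Step 2: the general case.} Let $\chi_n(y)=e^{-|y|^2/(2n)}\mathbf 1_{\{|y|<n\}}$ and $\beta_n=\chi_n\beta$. Since $I+GM$ is invertible, $\Ric_{Q+I/n}(M)\succ P$. Choose $\eta_n\downarrow0$ so that this inequality and the admissibility of $M$ persist when $G$ is replaced by $G+\eta_nI$. Let $J_n$ be the objective with data $(\alpha,\beta_n,G+\eta_nI)$, and let $\pi^n$ be a minimizer, with potentials $f_n,g_n$. Step 1 applies to these potentials.

The plans $\pi^n$ are tight and have bounded mass, because $\beta_n\le\beta$. The KL divergence is jointly lower semicontinuous, and $c_{G+\eta I}\uparrow c_G$ as $\eta\downarrow0$. Hence $\liminf J_n(\pi^n)\ge\min J$. On the other hand, $\limsup J_n(\chi_n(y)\pi^*)\le\min J$ by dominated convergence. Proposition~\ref{prop:basic}(a), applied to $J_n$, now gives $\|\pi_i^n-\pi_i^*\|_1\to0$. Along a subsequence, $f_n\to f$ and $g_n\to g$ almost everywhere, and hence locally uniformly. This proves \eqref{eq:concl}. Moreover, Proposition~\ref{prop:basic}(c) gives $2g_n(y)-2f_n(x)\le c_{G+\eta_nI}(x,y)\le c_G(x,y)$, so
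\begin{equation}\label{eq:dual}
c_G(x,y)+2f(x)-2g(y)\ge0\qquad\text{for all }x,y .
\end{equation}

\emph{Step 3: reversed inequalities.} Exchange the two marginals and their weights. The potentials become $(-g,-f)$. The matrix $M'=-\Psi(M)$ satisfies $I+GM'=(I+GM)^{-1}$, so it is admissible and $\Psi(M')=-M$. By \eqref{eq:ric}, the condition $\Ric_Q(M)\preceq P$ is equivalent to
\[
(I+M'G)\bigl(P+\kappa_1\Psi(M')\bigr)(I+GM')+\kappa_2M'\succeq Q .
\]
This is the Riccati hypothesis for the exchanged problem. Step 2 gives the reversed form of \eqref{eq:concl}, and again \eqref{eq:dual}.

\emph{Step 4: the map.} By Proposition~\ref{prop:basic}(b), any minimizer is carried by the set where \eqref{eq:dual} is an equality. The function $f$ is locally Lipschitz, hence differentiable $\pi_1^*$-almost everywhere. Differentiating \eqref{eq:dual} in $x$ along an arbitrary vector $G\xi$ gives $y-x=G\nabla f(x)$. Since $\pi_1^*$ is unique, so is the plan.
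\end{proof}

For $G=I$, the convexity of $\varphi$ and \eqref{eq:concl} give $0\preceq\nabla S\preceq I+M$. Scalar $P,Q,M$ and equal weights yield \eqref{eq:scalar}.

\subsection{The exact threshold}
When $Q$ is not positive definite, there is no Gaussian target on which to test Theorem~\ref{thm:comp}. We instead prescribe the map and solve for the references, letting the slope vary slowly on a logarithmic scale.

\begin{lemma}\label{lem:block}
Let $b\in\R$ and $0<k_\infty<k_0$, and suppose that $bk^2+\delta k<1$ on $[k_\infty,k_0]$. Put $b_\infty=(1-\delta k_\infty)/k_\infty^2>b$. For each small $\tau>0$ there are even $C^{1,1}$ functions $\varphi,\tV,\tW$ on $\R$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The function $k=\varphi''$ is smooth, takes values in $[k_\infty,k_0]$, and equals $k_0$ near $0$.
\item The map $\varphi'$ pushes $e^{\kappa_1\varphi-\tV}$ forward to $e^{\kappa_2\varphi^*-\tW}$.
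\item For $|x|<e^{1/\tau}$, we have $\tW''(\varphi')=b$ and $\tV''=bk^2+\delta k+O(\tau)<1$.
\item For $|x|>e^{1/\tau}$, we have $k=k_\infty$, $\tW''(\varphi')=b_\infty$ and $\tV''=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $k(x)=k_\infty+(k_0-k_\infty)\chi(\tau\log|x|)$. Define $\varphi$ and $\tW$ to be even, with the stated second derivatives, and set
\[
\tV=\tW(\varphi')+\kappa_1\varphi-\kappa_2(x\varphi'-\varphi)-\log k .
\]
This is the change-of-variables formula in (ii). Differentiating twice gives
\[
\tV''=\tW''(\varphi')k^2+\delta k+\bigl(\tW'(\varphi')-\kappa_2x\bigr)k'-(\log k)'' .
\]
The last two terms vanish unless $1\le|x|\le e^{1/\tau}$. On that set $|\tW'(\varphi')|\le|b|k_0|x|$, while $xk'$ and $(\log k)''$ are $O(\tau)$.
\end{proof}

Let $G\succ0$ and $P\succ0$, and let $\mathcal C(P,Q)$ be the class of reference pairs with $\nabla^2V\preceq P$ and $\nabla^2W\succeq Q$. Put
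\[
\widehat P=G^{1/2}PG^{1/2}+\kappa_1I,\qquad\widehat Q=G^{1/2}QG^{1/2}+\kappa_2I .
\]
Choose $F$ with $F^\top F=\widehat P$ and $F\widehat QF^\top=\operatorname{diag}(b_1,\dots,b_d)$. Let $k_i$ be the least positive root of $b_ik^2+\delta k=1$, with $k_i=\infty$ if there is none. All the $k_i$ are finite exactly when
\begin{equation}\label{eq:threshold}
\widehat Q\succ0\quad(\text{if }\gamma_1\ge\gamma_2),\qquad\qquad\widehat Q\succeq-\tfrac{\delta^2}{4}\widehat P^{-1}\quad(\text{if }\gamma_1<\gamma_2).
\end{equation}

\begin{theorem}[Exact threshold and optimal bound]\label{thm:threshold}
Let $G\succ0$ and $P\succ0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \eqref{eq:threshold} holds, define $M_*$ by $I+G^{1/2}M_*G^{1/2}=F^\top\operatorname{diag}(k_i)F$. Then $M_*$ is the least admissible solution of $\Ric_Q(M)=P$, and $-G^{-1}\preceq\nabla^2f\preceq M_*$ throughout $\mathcal C(P,Q)$. Moreover, $\nabla^2f(0)\to M_*$ along a sequence in $\mathcal C(P,Q)$.
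\item If \eqref{eq:threshold} fails, there is no admissible solution, and $\sup_{\mathcal C(P,Q)}\operatorname{Lip}(S)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $G=I$. In terms of $K=I+M$, the Riccati equation is $K\widehat QK+\delta K=\widehat P$. So $M_*$ solves it in case (a), and the Hessian bounds follow from Theorem~\ref{thm:comp} and Proposition~\ref{prop:basic}(c).

In either case, choose any numbers $0<k_{0,i}<k_i$. Apply Lemma~\ref{lem:block} to each pair $(b_i,k_{0,i})$, with a common small $k_\infty$, to obtain $\varphi_i,\tV_i,\tW_i$. Set
\begin{gather*}
\varphi(x)=\sum_i\varphi_i((Fx)_i),\qquad\tW(y)=\sum_i\tW_i((F^{-\top}y)_i),\\
\tV(x)=\sum_i\tV_i((Fx)_i)-\log\det\widehat P .
\end{gather*}
Then $\nabla^2\tV\preceq\widehat P$ and $\nabla^2\tW\succeq\widehat Q$, and $\nabla\varphi$ pushes $\mu$ to $\nu$ in \eqref{eq:munu}. Up to terms of order $1+|x|$ and $1+|y|$,
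\[
V(x)=\tfrac12x^\top Px,\qquad W(y)=\tfrac12y^\top(b_\infty\widehat P^{-1}-\kappa_2I)y .
\]
Since $b_\infty\to\infty$ as $k_\infty\to0$, the measures $\alpha,\beta,\mu,\nu$ all have Gaussian tails for small $k_\infty$. Thus $(\alpha,\beta)\in\mathcal C(P,Q)$, and Proposition~\ref{prop:cert} shows that $\nabla\varphi$ is the optimal map. Its Jacobian near $0$ is $F^\top\operatorname{diag}(k_{0,i})F$.

Letting $k_{0,i}\uparrow k_i$ gives the sequence in (a) and the unboundedness in (b). By Theorem~\ref{thm:comp}, any admissible solution dominates $\nabla^2f(0)$ in all these examples. This gives the minimality in (a) and the nonexistence in (b).
\end{proof}

\begin{remark}
If $\gamma_1\ge\gamma_2$, the best Lipschitz constant diverges as the threshold is approached. If $\gamma_1<\gamma_2$, it stays finite up to and including the threshold and then jumps to infinity. In the latter case $b_i$ may be negative, and then even $\tW$ need not be convex.
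\end{remark}

\section{Global regularity for UDC}\label{sec:udc}

Theorem~\ref{thm:comp} describes the optimal endpoint as a function of the initial state. We now turn this into a feedback on the current state. The system need not be controllable.

\subsection{Deterministic feedback}
Since $G_t\preceq G$, we can write $G_t^{1/2}=G^{1/2}C_t$ with $\|C_t\|\le1$. Hence $I+G_t^{1/2}MG_t^{1/2}\succ0$ for every admissible $M$. The matrix $\Psi_t(M)=M(I+G_tM)^{-1}$ is then characterized by
\begin{equation}\label{eq:psit}
k^\top\Psi_t(M)k=\min_\xi\Bigl\{(k-G_t^{1/2}\xi)^\top M(k-G_t^{1/2}\xi)+|\xi|^2\Bigr\}.
\end{equation}

\begin{theorem}[Bounds on the optimal gain]\label{thm:feedback}
Suppose that $P_-\preceq\nabla^2V\preceq P_+$ and $Q_-\preceq\nabla^2W\preceq Q_+$. Let $M_\pm$ be admissible, with $\Ric_{Q_-}(M_+)\succeq P_+$ and $\Ric_{Q_+}(M_-)\preceq P_-$. Then Problem~\ref{prob:udc} is solved by $\rho_1=e^{\kappa_1f}\alpha$ and the deterministic feedback
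\[
u_t=B_t^\top\nabla f_t(z_t),\qquad f_t(z)=\min_\xi\Bigl\{f(z-G_t^{1/2}\xi)+\tfrac12|\xi|^2\Bigr\},
\]
and $\Psi_t(M_-)\preceq\nabla^2f_t\preceq\Psi_t(M_+)$ for every $t$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:comp}, $M_-\preceq\nabla^2f\preceq M_+$. So $f$ is $C^{1,1}$, and the problem defining $f_t(z)$ is strongly convex. Its first-order condition says that $\xi=G_t^{1/2}p$, where $p=\nabla f(z_1)$ and $z=z_1+G_tp$. Hence each $z$ arises in this way from exactly one $z_1$. Bound $f$ by its two tangent quadratics at $z_1$ and use \eqref{eq:psit}. This gives
\[
\tfrac12k^\top\Psi_t(M_-)k\le f_t(z+k)-f_t(z)-p\cdot k\le\tfrac12k^\top\Psi_t(M_+)k .
\]
The Hessian bounds follow, and so does the identity $\nabla f_t(z_1+G_t\nabla f(z_1))=\nabla f(z_1)$.

By induction on $t$, the closed-loop trajectory is $z_t=z_1+G_tp$, with controls $u_t=B_t^\top p$. It ends at $S(z_1)$ and has energy $p^\top Gp=c_G(z_1,S(z_1))$. The total cost is therefore $\min J$, which is a lower bound for Problem~\ref{prob:udc}.
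\end{proof}

\subsection{A small-gain criterion}

\begin{corollary}[Small-gain theorem]\label{cor:gain}
Let $\gamma_1=\gamma_2=\gamma$, and consider all references with $-LI\preceq\nabla^2V,\nabla^2W\preceq LI$. If $\gamma L\|G\|<2$, then the feedback of Theorem~\ref{thm:feedback} is optimal, and
\[
\operatorname{Lip}(\nabla f_t)\le\frac{\gamma L}{2-\gamma L\|G\|}\qquad\text{for all }t .
\]
If $\gamma L\|G\|\ge2$, then $\operatorname{Lip}(S)$ is unbounded over this class, whatever the system.
\end{corollary}

\begin{proof}
Suppose that $L\|G\|<\kappa$. Define $M_\pm=m_\pm(G)$ by functional calculus, where
\[
m_\pm(r)=\frac1r\Bigl(\sqrt{\frac{\kappa\pm rL}{\kappa\mp rL}}-1\Bigr),\qquad m_\pm(0)=\pm\frac L\kappa .
\]
These matrices are admissible and satisfy $\Ric_{\mp LI}(M_\pm)=\pm LI$. Moreover, $m_+(r)\le L/(\kappa-rL)$ and $m_-(r)\ge-L/\kappa$. By \eqref{eq:psit},
\[
\Psi_t(M_+)\preceq M_+,\qquad\Psi_t(M_-)\succeq\Psi_t(-\tfrac L\kappa I)=-L(\kappa I-LG_t)^{-1}.
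\]
The first claim now follows from Theorem~\ref{thm:feedback}.

For the second claim, rescale so that $\|G\|=1$ and $L\ge\kappa$. First let $d=1$. Use the construction in the proof of Theorem~\ref{thm:threshold} with $\widehat P=2\kappa$, $k_\infty=1/(2\kappa)$, $k_0$ large and $b=1/(2k_0^2)$. For small $\tau$, both $\tV''$ and $\tW''$ lie in $[0,2\kappa]$ and equal $2\kappa$ outside a bounded set. So $|V''|,|W''|\le\kappa\le L$, all four measures have Gaussian tails, and $S'(0)=2\kappa k_0$ is arbitrarily large. For general $d$, place this example along a top eigenvector of $G$. In the orthogonal variables $x'$, multiply both references by $e^{-L|x'|^2/2}$. By Proposition~\ref{prop:cert}, the same potentials are optimal.
\end{proof}

\begin{remark}
If $V$ and $W$ are quadratic and $M$ is an admissible solution of the Riccati equation, we may take $M_+=M_-=M$. Then $\rho_1$ is Gaussian and the feedback is affine, in agreement with \cite{NGK}. If only $\alpha$ is Gaussian, with precision matrix $P$, then Theorem~\ref{thm:comp} gives $-\nabla^2\log\pi_1^*\succeq P-\kappa_1M$. In the setting of \eqref{eq:scalar}, this lower bound is positive when $(2+\gamma\Lambda)(2+\gamma\lambda)>4$, which allows $\lambda<0$. The optimal terminal measure is then a Lipschitz image of a strongly log-concave measure, although $\beta$ may be heavy-tailed.
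\end{remark}

\section{Beyond the threshold}\label{sec:beyond}

When \eqref{eq:threshold} fails, the Jacobian can be arbitrarily large. However, by \eqref{eq:munu}, a sharp bend in $\varphi$ creates a deep valley in the density $\mu$. The optimizer therefore places little mass where the map is steep. We now quantify this effect. We take $G=I$, which covers all controllable systems after a change of variables.

\subsection{A Sobolev estimate for every penalty weight}
Assume that
\begin{equation}\label{eq:class}
-LI\preceq\nabla^2V\preceq\Lambda I,\qquad\lambda I\preceq\nabla^2W\preceq LI,
\end{equation}
where $L,\Lambda\ge0$. Put
\[
a=\Lambda+\kappa_1,\qquad b=\max\{0,-\lambda-\kappa_2\},\qquad s=\frac{\kappa_1^2}{ab}\in(0,\infty].
\]

\begin{theorem}[Uniform Sobolev regularity]\label{thm:sobolev}
Under \eqref{eq:class}, the optimal map $S$ is locally Lipschitz. For every $1<p<1+s$,
\[
\int\|\nabla S\|^p\dd\mu\le C\,|\mu|,
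\]
where $\mu=\pi_1^*$ and $C$ depends only on $d,p,\gamma_1,\gamma_2,L,\Lambda,\lambda$.
\end{theorem}

\begin{proof}
Fix $\eps>0$ so small that $q=(a+\eps)(b+2\eps)/\kappa_1^2$ satisfies $(p-1)q<1$. Constants $C$ depend only on the listed parameters.

In Steps 1--3 we assume that $V$ and $W$ are smooth. By \cite[Corollary 1]{CF}, the gradient of a convex function that transports one positive $C^{k,1/2}_{\rm loc}$ density on $\Rd$ to another is a $C^{k+1,1/2}_{\rm loc}$ diffeomorphism. (For $d=1$ this is elementary.) Applying this repeatedly to \eqref{eq:munu} shows that $\varphi$ and $\varphi^*$ are smooth and that $H=\nabla^2\varphi\succ0$. Write $U=\log\mu$ and $Z=\log\nu$. Then $\nabla^2U\succeq-aI$ and $\nabla^2Z\succeq-CI$.

\emph{Step 1: coarse bounds.} Define
\[
\mu^\sharp(x)=\sup_z\mu(z)e^{-\eps|z-x|^2/2},
\]
and define $\nu^\sharp$ likewise. The semiconvexity of $U$ gives $\mu(z)\le C\int_{B(z,1)}\mu$. Hence
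\begin{equation}\label{eq:maximal}
\mu^\sharp(x)\le C\int\mu(z)e^{-\eps|z-x|^2/4}\dd z,
\end{equation}
and the same holds for $\nu$. Fix $x_0$, let $y_0=S(x_0)$ and $h=x-x_0$, and put
\[
E=\log\frac{\mu^\sharp(x_0)}{\mu(x_0)},\qquad E'=\log\frac{\nu^\sharp(y_0)}{\nu(y_0)},\qquad R=\sqrt{1+E+E'} .
\]
We use the two nonnegative functions
\[
D(x)=\varphi(x)-\varphi(x_0)-y_0\cdot h,\qquad D^*(x)=\varphi(x_0)-\varphi(x)+S(x)\cdot h .
\]

Let $\bar y=\nabla\tV(x_0)/\kappa_1$. Since $\kappa_1\varphi=U+\tV$, the definition of $E$ and the bound $\nabla^2\tV\preceq aI$ give
\[
\kappa_1\bigl(\varphi(x_0+k)-\varphi(x_0)-\bar y\cdot k\bigr)\le E+\tfrac{a+\eps}2|k|^2\qquad\text{for all }k .
\]
By convexity, the left side is at least $\kappa_1((S(x)-\bar y)\cdot k-D^*(x))$ for any $x$. Optimizing over $k$ yields
\begin{equation}\label{eq:weight}
\psi:=\tfrac12|S-\bar y|^2-\frac{a+\eps}{\kappa_1}D^*\le\frac{a+\eps}{\kappa_1^2}E\qquad\text{on }\Rd .
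\end{equation}
The same argument for $\varphi^*$ gives $|x-\bar x|^2\le C(E'+D(x))$, where $\bar x=\nabla\tW(y_0)/\kappa_2$.

At $x=x_0$ these inequalities show that $|y_0-\bar y|+|x_0-\bar x|\le CR$. On the section $\Sigma=\{D<1\}$ we thus have $|h|\le CR$. Since $D^*\le h\cdot(S-y_0)$, inequality \eqref{eq:weight} then gives $|S-y_0|\le CR$ on $\Sigma$. Finally, the convex function $U-U(x_0)+\frac a2|h|^2$ vanishes at $x_0$ and is at most $E+C|h|^2$. Its gradient is therefore $O(R)$ where $|h|\le CR$, and the same reasoning applies to $Z$. In summary,
\begin{equation}\label{eq:coarse}
|h|+|S-y_0|+|S-\bar y|+|\nabla U|+|\nabla Z(S)|\le CR\qquad\text{on }\Sigma .
\end{equation}

\emph{Step 2: a pointwise bound.} Let $\Lop\phi=\tr(H^{-1}\nabla^2\phi)+\nabla Z(S)\cdot\nabla\phi$. Differentiate the equation $\log\det H=U-Z(S)$ along a unit vector $e$. Using $\nabla^2U\succeq\kappa_1H-aI$ and $\nabla^2Z(S)\preceq\kappa_2H^{-1}+bI$, we obtain
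\begin{equation}\label{eq:diff}
\Lop\varphi_e=U_e,\qquad\Lop\varphi_{ee}\ge\tr\bigl((H^{-1}\partial_eH)^2\bigr)-a+\delta\varphi_{ee}-b|He|^2 .
\end{equation}
Put $r=S-\bar y-\frac{a+\eps}{\kappa_1}h$. Then
\[
\nabla\psi=Hr,\qquad\Lop\psi=\tr H+r\cdot\nabla U-\tfrac{a+\eps}{\kappa_1}d,\qquad\Lop D=d+\nabla Z(S)\cdot(S-y_0).
\]
By \eqref{eq:coarse}, on $\Sigma$ we have $|r|\le CR$, $\Lop\psi\ge\tr H-CR^2$ and $\Lop D\le CR^2$.

Let $\theta=b+2\eps$, $\eta=1-D$, and $m=2+2\theta^2\eps^{-1}\sup_\Sigma|r|^2\le CR^2$. The function
\[
\zeta(x,e)=\log\varphi_{ee}+\theta\psi+m\log\eta
\]
attains its maximum over $x\in\Sigma$ and $|e|=1$. At a maximum point, choose coordinates in which $H=\operatorname{diag}(\lambda_i)$ and $e=e_1$, so that $w:=\lambda_1=\|H\|$. We claim that $w\eta\le CR^4$ there. We may assume that $w\ge1$.

Let $\ell=\log\varphi_{11}$, and let subscripts on $\ell$ and $D$ denote partial derivatives. We have
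\[
\frac1w\tr\bigl((H^{-1}\partial_1H)^2\bigr)=\frac1w\sum_{i,j}\frac{\varphi_{1ij}^2}{\lambda_i\lambda_j}\ge\frac{\ell_1^2}{w}+2\sum_{i>1}\frac{\ell_i^2}{\lambda_i}.
\]
So \eqref{eq:diff} gives $\Lop\ell\ge\sum_{i>1}\ell_i^2/\lambda_i-bw-C$. The first-order condition is $mD_i/\eta=\ell_i+\theta\lambda_ir_i$. By the choice of $m$,
\[
m\sum_{i>1}\frac{D_i^2}{\lambda_i\eta^2}\le\frac2m\sum_{i>1}\Bigl(\frac{\ell_i^2}{\lambda_i}+\theta^2\lambda_ir_i^2\Bigr)\le\sum_{i>1}\frac{\ell_i^2}{\lambda_i}+\eps w .
\]
Since $\Lop\log\eta=-\Lop D/\eta-\sum_iD_i^2/(\lambda_i\eta^2)$ and $|D_1|\le CR$, the second-order condition gives
\[
0\ge\Lop\zeta\ge\eps w-\frac{CR^4}{\eta}-\frac{CR^4}{w\eta^2}.
\]
This proves the claim. By \eqref{eq:weight}, $\max\zeta\le\log(CR^4)+qE$. At $x_0$ we have $\eta=1$ and $\psi\ge0$. Therefore
\begin{equation}\label{eq:pointwise}
\|H(x_0)\|\le C(1+E+E')^2e^{qE}.
\end{equation}

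\emph{Step 3: integration.} Regard $E$ and $E'$ as functions of $x_0$. The set where $\|H\|^p\le e^{E'}$ contributes at most
\[
\int e^{E'}\dd\mu=\int\nu^\sharp(y)\dd y\le C|\mu| .
\]
On its complement, $0\le E'<p\log\|H\|$. Because $(p-1)q<1$, estimate \eqref{eq:pointwise} then gives $\|H\|^{p-1}\le Ce^{(1-\rho)E}$ for a fixed $\rho\in(0,1)$. So the complement contributes at most
\begin{equation}\label{eq:rest}
C\int\Delta\varphi\;\mu^\rho(\mu^\sharp)^{1-\rho}\dd x .
\end{equation}
Now $\kappa_1\Delta\varphi\le\Delta U+ad$ and $\mu^\rho\Delta U\le\rho^{-1}\Delta(\mu^\rho)$. Let $\mathcal Q$ be a unit lattice cube and $2\mathcal Q$ its concentric double. Integrating against a cutoff gives $\int_{\mathcal Q}\Delta\varphi\,\mu^\rho\le C\sup_{2\mathcal Q}\mu^\rho$. Hence \eqref{eq:rest} is at most $C\sum_{\mathcal Q}\sup_{2\mathcal Q}\mu^\sharp$, and this is at most $C|\mu|$ by \eqref{eq:maximal}.

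\emph{Step 4: nonsmooth data.} Convolve $V$ and $W$ with even, compactly supported mollifiers. This preserves \eqref{eq:class}, and the approximations converge uniformly on $\Rd$. The objective changes by $o(1)(1+|\pi|)$, so the new minimizers form a minimizing sequence for $J$. By Proposition~\ref{prop:basic}, their convex potentials and Legendre transforms converge locally uniformly along a subsequence. By \eqref{eq:maximal} and \eqref{eq:pointwise}, their Hessians are locally uniformly bounded. Hence $S$ is locally Lipschitz, and the estimate passes to the limit by weak lower semicontinuity.
\end{proof}

\subsection{Sharpness of the exponent}

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\gamma_1=\gamma_2$, $\Lambda>0$ and $s<1$. If $p>1/(1-s)$ and $L$ is large enough, then $|\mu|^{-1}\int|S'|^p\dd\mu$ is unbounded over the class \eqref{eq:class}.
\end{proposition}

\begin{proof}
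Choose $s'\in(s,1)$ with $p(1-s')>1$. For $R>1$ let
\[
\tV(x)=\tfrac a2x^2,\qquad\tW(y)=-\tfrac b2y^2+\tfrac L2(|y|-R)_+^2 .
\]
For large $L$ these define finite references that satisfy \eqref{eq:class}. Put $\Xi(x,y)=\kappa xy-\tV(x)-\tW(y)$. Since $\kappa^2/a=bs$, we can fix $L$ so large that, for all $R$,
\[
\max\Xi\le\tfrac b2(1+s')R^2,\qquad\Xi\le CR^2-c(x^2+y^2)
\]
with $c>0$. On the graph of $S$ we have $\mu(x)\nu(y)=e^\Xi$, so one of the two factors is at most $e^{\Xi/2}$. Consequently,
\begin{equation}\label{eq:mass}
|\mu|\le\int\sup_ye^{\Xi/2}\dd x+\int\sup_xe^{\Xi/2}\dd y\le CR\,e^{b(1+s')R^2/4}.
\end{equation}

By uniqueness, $\varphi$ is even. Put $t=\kappa\varphi(0)$, so that $\kappa\varphi\ge t$ and $\kappa\varphi^*\ge-t$. Integrating $\nu$ over $[R-1,R]$ gives
\begin{equation}\label{eq:t}
t\ge\tfrac b2(R-1)^2-\log|\mu| .
\end{equation}
By \eqref{eq:mass}, $t\to\infty$ as $R\to\infty$.

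Whenever $x$ and $y=S(x)$ both lie in $[0,1]$, we have $\mu(x)\ge ce^t$ and $e^{-t}\le\nu(y)\le Ce^{-t}$. Thus $S'(x)=\mu(x)/\nu(y)\ge ce^{2t}$. Since $S(0)=0$, for large $R$ the map reaches the value $1$ before $x=1$. Hence $\int|S'|^p\dd\mu\ge ce^{(2p-1)t}$. By \eqref{eq:mass} and \eqref{eq:t},
\[
\log\frac{\int|S'|^p\dd\mu}{|\mu|}\ge\frac{bR^2}2\bigl(p(1-s')-1\bigr)-O(R)\longrightarrow\infty .\qedhere
\]
\end{proof}

For equal weights and $s<1$, the critical exponent therefore lies between $1+s$ and $1/(1-s)=1+s+O(s^2)$. For fixed $\lambda<0<\Lambda$, its excess over $1$ is asymptotic to $4/(\gamma^2\Lambda|\lambda|)$ as $\gamma\to\infty$.

\section{Conclusion}

The Riccati equation of Gaussian UOT and UDC bounds the solutions for all references with the same one-sided curvature bounds. It continues to do so when its data describe no Gaussian measure. For controllable systems, its solvability is equivalent to a uniform Lipschitz estimate. Past that point a uniform Sobolev estimate remains for every finite penalty weight. Both the tolerance of negative curvature and the Sobolev gain come from the KL relaxation, and both vanish in the balanced limit.

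Two questions about Theorem~\ref{thm:sobolev} remain open. We have determined its critical exponent only to first order in $s$. We also do not know whether a normalized quantity such as $d^{-1}|\mu|^{-1}\int\tr((\nabla S)^p)\dd\mu$ has a dimension-free bound. Extending the comparison principle to systems with process noise is a further direction.

\end{document}
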